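# A short proof of probabilistic model predictive safety certification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Probabilistic model predictive safety certification (PMPSC), due to Wabersich, Hewing, Carron and Zeilinger, corrects the inputs of a learning-based controller by solving a predictive control problem. Given a probabilistic error tube, an invariant nominal terminal set and initial feasibility, their main theorem guarantees state and input chance constraints at each time step for every learning input. This paper gives a short, self-contained proof under the same assumptions. The usual construction and verification of a shifted backup trajectory is replaced by one set inclusion. This inclusion is classical in deterministic predictive control, so the contribution is a shorter argument and not a new principle.**

## I. Introduction

A controller that learns by trial and error will at times propose inputs that a physical system cannot tolerate. A safety filter addresses this by checking each proposal against a model and modifying it when necessary. The PMPSC scheme of Wabersich et al. [1] does so using model predictive control (MPC), and it allows for both model errors and unbounded noise. Its guarantee, [1, Theorem IV.5], requires a tube that contains the deviation from a nominal trajectory with prescribed probability, an invariant terminal set within the tightened constraints, and a feasible initial state.

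The original proof has three parts. It argues that replanning leaves the error dynamics intact, builds a feasible plan for the next time step from the current one, and transfers the nominal constraints to the true system. The first part is a cancellation that holds for any nominal input. The second produces a whole plan, although the theorem only asks whether the next nominal state lies in the feasible set. This suggests working with that set directly.

*Contributions:* We prove [1, Theorem IV.5] at full strength, without constructing a candidate trajectory and without invoking any outside result. Recursive feasibility follows from one chain of inclusions, and each chance constraint from one inclusion of events. The saving is modest, since the original proof is already short and the set-theoretic idea is known. Section IV-C states what is and is not gained. Sections V and VI illustrate the assumptions and are not needed for the proof.

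## II. Related Work

Model predictive safety certification was introduced in [2]. Its probabilistic version [1] tightens the constraints using probabilistic reachable sets [3] and never resets the nominal state to the measured one. The latter device is the indirect feedback of Hewing, Wabersich and Zeilinger [4], whose Theorems 1 and 2 are the closest relatives of the result considered here. The scheme, its assumptions and the final probabilistic step below are taken from [1], [4].

Both papers obtain recursive feasibility by shifting the previous solution and appending a terminal input. The same method is used in the extension to parametric uncertainty [5] and in recent work on predictive safety filters, e.g., [6]. Köhler, Geuss and Zeilinger [7] give a brief account of indirect feedback in which the constraints are enforced over an infinite prediction horizon. Their terminal set is generated by a fixed linear feedback, whereas [1] admits any invariant terminal set and any admissible terminal control law.

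In deterministic control, feasibility has long been studied through one-step predecessor sets, see Bertsekas [8] and the survey [9]. It is standard that a control invariant terminal set generates nested controllable sets, and that this implies recursive feasibility for any cost. See Kerrigan [10], Kerrigan and Maciejowski [11], and the textbook treatment [12, Chapter 12]. Our feasibility step is a condensed form of that argument, applied to the nominal system of [1].

## III. Preliminaries and Problem Statement

### A. Notation

For sets $\mathcal A,\mathcal B$ in the same Euclidean space, we write

$$\mathcal A\oplus\mathcal B=\{a+b\mid a\in\mathcal A,\ b\in\mathcal B\},\qquad \mathcal A\ominus\mathcal B=\{a\mid a+b\in\mathcal A\ \ \forall b\in\mathcal B\}.$$

The image of $\mathcal A$ under a matrix $K$ is $K\mathcal A$. The $j$-th iterate of a map $P$ is $P^j$, with $P^0$ the identity. The subscript $i|k$ marks a prediction made at time $k$ for time $k+i$. Signals and events are taken to be measurable, as is implicit in [1].

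### B. Problem statement

Consider the system

$$x(k+1)=f_\theta(x(k),u(k))+w_s(k),\qquad k\ge0, \tag{1}$$

with state $x(k)\in\mathbb R^n$, input $u(k)\in\mathbb R^m$, random parameter $\theta$ and possibly unbounded i.i.d. noise $w_s(k)$. Given a linear model $(A,B)$, define the mismatch $w_\theta(x,u):=f_\theta(x,u)-Ax-Bu$, so that

$$x(k+1)=Ax(k)+Bu(k)+w_\theta(x(k),u(k))+w_s(k). \tag{2}$$

For given polytopes $\mathcal X,\mathcal U$ and levels $p_x,p_u$, the system is *safe* if

$$\Pr(x(k)\in\mathcal X)\ge p_x,\qquad \Pr(u(k)\in\mathcal U)\ge p_u \tag{3}$$

for each $k\ge0$. The probabilities are over both the parameter and the noise. A learning algorithm proposes arbitrary inputs $u_{\mathcal L}(k)\in\mathbb R^m$, and the task is to apply nearby inputs for which (3) holds.

## IV. Probabilistic Model Predictive Safety Certification

### A. Basic idea in the nominal case

Suppose first that the model is exact and there is no noise. A predictive filter with horizon $N$ is then feasible at the states that can reach the terminal set in $N$ steps within the constraints. Whichever input it accepts, the next state can reach that set in $N-1$ steps. Invariance of the terminal set makes the second collection of states a subset of the first, so the filter stays feasible. In PMPSC the constraints involve only a simulated, noise-free state, and this reasoning carries over unchanged.

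### B. Probabilistic scheme and safety guarantee

Following [1], the scheme simulates the nominal system

$$z(k+1)=Az(k)+Bv(k),\qquad z(0)=x(0), \tag{4}$$

and applies the input

$$u(k)=v(k)+Ke(k),\qquad e(k):=x(k)-z(k), \tag{5}$$

with a fixed gain $K\in\mathbb R^{m\times n}$. Subtracting (4) from (2) cancels $v(k)$, however it was chosen, and leaves

$$e(k+1)=(A+BK)e(k)+w_\theta(x(k),u(k))+w_s(k),\qquad e(0)=0. \tag{6}$$

**Definition IV.1.** A set $\mathcal R\subseteq\mathbb R^n$ is a *probabilistic reachable set* (PRS) of level $p$ if the solution of (6) satisfies $\Pr(e(k)\in\mathcal R)\ge p$ for each $k\ge0$. ◁

Through the mismatch, the distribution of $e(k)$ may depend on the inputs. As in [1], the bound refers to the inputs actually applied, and we use it only for the closed loop under consideration.

**Assumption IV.2 (Probabilistic tube).** The matrix $A+BK$ is stable, and $\mathcal R_x,\mathcal R_u$ are PRS of levels $p_x,p_u$, respectively. ◁

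These sets determine the tightened constraints

$$\mathcal Z:=\mathcal X\ominus\mathcal R_x,\qquad \mathcal V:=\mathcal U\ominus K\mathcal R_u. \tag{7}$$

**Assumption IV.3 (Nominal terminal set).** There are a set $\mathcal Z_f\subseteq\mathcal Z$ and a map $\kappa_f:\mathcal Z_f\to\mathcal V$ with $Az+B\kappa_f(z)\in\mathcal Z_f$ for every $z\in\mathcal Z_f$. ◁

For a horizon $N\ge1$, the PMPSC problem at time $k$ is

$$
\begin{aligned}
\min_{z_{\cdot|k},\,v_{\cdot|k}}\quad&\big\|u_{\mathcal L}(k)-v_{0|k}-K(x(k)-z_{0|k})\big\|\\
\text{s.t.}\quad& z_{i+1|k}=Az_{i|k}+Bv_{i|k},\quad z_{i|k}\in\mathcal Z,\quad v_{i|k}\in\mathcal V\qquad(0\le i<N),\\
& z_{0|k}=z(k),\qquad z_{N|k}\in\mathcal Z_f .
\end{aligned}
\tag{8}
$$

**Theorem IV.4 (Wabersich et al. [1, Theorem IV.5]).** *Suppose that Assumptions IV.2 and IV.3 hold and that (8) is feasible for $z(0)=x(0)$. Apply (5) to system (1), where $v(k)=v_{0|k}$ is taken from a minimizer of (8), or from any other feasible point. Then, for every learning signal $u_{\mathcal L}$, problem (8) is feasible and the chance constraints (3) hold at every time $k\ge0$.* ◁

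*Proof.* For $\mathcal S\subseteq\mathbb R^n$, let

$$P(\mathcal S):=\{z\in\mathcal Z\mid Az+Bv\in\mathcal S\text{ for some }v\in\mathcal V\}.$$

The map $P$ preserves inclusions, and $\mathcal Z_f\subseteq P(\mathcal Z_f)$ by Assumption IV.3. By definition, $P^j(\mathcal Z_f)$ consists of the states that can reach $\mathcal Z_f$ in exactly $j$ nominal steps, each taken with $(z,v)\in\mathcal Z\times\mathcal V$. Hence (8) is feasible at time $k$ if and only if $z(k)\in P^N(\mathcal Z_f)$, and in that case

$$z(k+1)=z_{1|k}\in P^{N-1}(\mathcal Z_f)\subseteq P^{N-1}\big(P(\mathcal Z_f)\big)=P^N(\mathcal Z_f). \tag{9}$$

By induction, (8) is feasible at all times in every realization, and its constraints for $i=0$ give $z(k)\in\mathcal Z$ and $v(k)\in\mathcal V$. Since $x(k)=z(k)+e(k)$ and $u(k)=v(k)+Ke(k)$, the tightening (7) and Assumption IV.2 yield

$$
\begin{aligned}
\Pr(x(k)\in\mathcal X)&\ge\Pr(e(k)\in\mathcal R_x)\ge p_x,\\
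\Pr(u(k)\in\mathcal U)&\ge\Pr(e(k)\in\mathcal R_u)\ge p_u. \qquad\blacksquare
\end{aligned}
$$

**Remark IV.5 (Scope).** Assumptions IV.2 and IV.3 are Assumptions IV.3 and IV.4 of [1], and choosing a minimizer gives the control law of [1]. That law presupposes that the minimum is attained, which the proof above does not need. No convexity or closedness of $\mathcal Z_f$ and no regularity of $\kappa_f$ is used. ◁

### C. Discussion: Comparison with existing proofs

A complete proof by shifting defines new input and state sequences. It then checks the initial condition, the dynamics, the state constraints, the input constraints and the terminal constraint, treating the appended stage separately from the inherited ones. This verification is left to the reader in [1] and written out in [4, Theorem 1]. Here the two sequences, the checks and the case distinction are replaced by the definition of $P$ and the line (9).

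The separate discussion of replanning in [1] is also unnecessary, because (6) holds for every nominal input. Moreover, feasibility is settled before any probability is taken, so the closed loop is known to exist when the tube bound is applied to it.

The gain over the deterministic theory [10]–[12] is smaller. The textbook argument propagates control invariance backward through the horizon and then deduces recursive feasibility, and (9) merges these steps into one use of monotonicity. If that theory combined with the tube estimate of [4] is counted as a known proof of the theorem, then the present proof condenses it but is not conceptually simpler.

Finally, optimality offers no way around the conclusion $z_{1|k}\in P^N(\mathcal Z_f)$ for *every* feasible point. Take any feasible point of (8), with first state $\bar z$ and first input $\bar v$, and set $x(0)=\bar z$ and $u_{\mathcal L}(0)=\bar v$. This point has zero cost, so every minimizer starts with $\bar v$. The filter is therefore defined at time $1$ only if $A\bar z+B\bar v\in P^N(\mathcal Z_f)$. Thus the theorem, even when stated only for minimizers, already implies this property, which is known as strong feasibility [10].

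## V. Design of the Tube

The construction in [1, Lemma V.3] provides a single PRS that is valid for all learning signals. We include a direct verification.

**Lemma V.1.** *Let $\theta$ be independent of the noise, and let the sets $\mathcal W,\mathcal E,\mathcal R_s\subseteq\mathbb R^n$ satisfy the following conditions.*

1. *The event $G=\{w_\theta(x,u)\in\mathcal W\text{ for all }x,u\}$ has probability at least $p_\theta$.*
2. *$0\in\mathcal E$ and $(A+BK)\mathcal E\oplus\mathcal W\subseteq\mathcal E$.*
3. *The solution of $e_s(k+1)=(A+BK)e_s(k)+w_s(k)$, $e_s(0)=0$, satisfies $\Pr(e_s(k)\in\mathcal R_s)\ge p_s$ for each $k$.*

*Then $\mathcal E\oplus\mathcal R_s$ is a PRS of level $p_\theta p_s$ for every choice of nominal inputs.* ◁

*Proof.* By (6), the difference $d=e-e_s$ satisfies $d(0)=0$ and

$$d(k+1)=(A+BK)d(k)+w_\theta(x(k),u(k)).$$

On $G$, condition 2 keeps $d(k)$ in $\mathcal E$ for all $k$. The event $G$ depends only on $\theta$, and $e_s(k)$ only on the noise. Hence

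$$\Pr(e(k)\in\mathcal E\oplus\mathcal R_s)\ge\Pr\big(G\cap\{e_s(k)\in\mathcal R_s\}\big)=\Pr(G)\Pr(e_s(k)\in\mathcal R_s)\ge p_\theta p_s.\qquad\blacksquare$$

The proof in [1] treats $\{d(k)\in\mathcal E\}$ and $\{e_s(k)\in\mathcal R_s\}$ as independent, although $d(k)$ can depend on the noise through past states and inputs. Using $G$ avoids that step and gives the same bound.

## VI. Example: An Unstable Scalar System

Let $x(k+1)=2x(k)+u(k)+w_s(k)$, with zero-mean Gaussian noise of standard deviation $0.1$, and let $\mathcal X=[-1.2,1.2]$ and $\mathcal U=[-1.4,1.4]$. With the exact model and $K=-2$, we have $e(k+1)=w_s(k)$. Thus $\mathcal R_x=\mathcal R_u=[-0.2,0.2]$ are PRS of level $0.95$, and $\mathcal Z=\mathcal V=[-1,1]$.

Choose $\mathcal Z_f=\{0\}$ and $\kappa_f(0)=0$. For $0\le a\le1$, the map $P$ sends $[-a,a]$ to $[-\tfrac{1+a}{2},\tfrac{1+a}{2}]$, so

$$P^j(\mathcal Z_f)=\{z\mid |z|\le1-2^{-j}\}.$$

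The inclusion in (9) becomes $1-2^{-(N-1)}\le1-2^{-N}$. For $|x(0)|\le1-2^{-N}$ and any learning signal, Theorem IV.4 gives (3) with $p_x=p_u=0.95$.

## VII. Conclusion

Under the tube, terminal set and initial feasibility assumptions of [1], the PMPSC guarantee follows from two observations. Monotonicity of the classical predecessor map keeps the nominal state feasible in every realization. The constraint tightening then turns each tube event into the corresponding safety event. No candidate trajectory has to be constructed or checked.
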